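# A Note on the Price of Stability in the Sparse Generalized Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimator for the sparse generalized eigenvalue problem (SGEP) is commonly asked to be sparse, stable and rate-optimal. We determine how far these requirements are compatible without a minimum signal condition. Consider pairs with $I\preceq B\preceq\kappa I$, $0\preceq A\preceq B$, eigengap at least $g\le 1/2$ and an $s$-sparse leading eigenvector, observed under a perturbation of size $\epsilon$. For $2\le s\le k<p$, the best worst-case loss of a continuous $k$-sparse estimator has order

$$\min\Big\{1,\ \Big(1+\frac{\chi\,(s-1)}{k-s+1}\Big)\frac{\epsilon^2}{g^2}\Big\}.$$

Here $\chi$ is $1$ for the angle loss, $\kappa$ for the prediction loss and $\kappa/g$ for the Rayleigh quotient loss. Without continuity, the order is $\min\{1,\epsilon^2/g^2\}$. For spectral-norm perturbations the formula is asymptotically exact as $\epsilon\to0$, including its constant. The lower bound is topological and uses no complexity assumption. It extends to solution sets of convex programs and stationary sets of non-convex penalized programs, provided their outputs are $k$-sparse and read off continuously. For Gaussian samples with $p\ge33k$ and $ng^2\ge s$, we prove a related lower bound for every rule that selects at most $k$ variables on average. It limits the accuracy attainable on the variables selected with probability at least one half.

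## 1 Introduction

Let $(A,B)$ be a pair of symmetric $p\times p$ matrices with $B$ positive definite, whose leading generalized eigenvector $\mathbf u$ has at most $s$ nonzero entries. We observe $\widetilde A=A+E$ and $\widetilde B=B+F$. The SGEP estimates $\mathbf u$ by a solution $\mathbf x_*$ of

$$\max_{\mathbf x\neq\mathbf 0}\ \frac{\mathbf x^{\mathrm T}\widetilde A\mathbf x}{\mathbf x^{\mathrm T}\widetilde B\mathbf x},\qquad\text{subject to}\quad\|\mathbf x\|_0\le k.\tag{1}$$

Sparse principal component analysis (PCA), sparse discriminant analysis and sparse canonical correlation analysis all lead to this problem.

Its accuracy has been studied at length. Minimax rates for sparse PCA are obtained in [20], and rates under prediction loss for sparse canonical correlation analysis in [10]. Truncated iterations are analyzed in [18, 22]. Cai, Fang and Li [4] give deterministic upper and lower perturbation bounds for $\mathbf x_*$, of order $\epsilon/g$ in the angle when the pair is well conditioned and the support is found. They then ask for an estimator that is sparse, nearly unbiased and stable. They propose a non-convex penalized estimator and prove that it has the optimal rate when all nonzero entries of $\mathbf u$ are large (their Condition B1).

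Stability is not formally defined in [4]. The same three requirements go back to Fan and Li [9], where stability means continuity in the data, and we adopt that meaning. The solution of (1) jumps when two supports tie. This raises the question of whether some other sparse estimator keeps the optimal perturbation bound, has no jumps, and needs no signal condition.

We answer this question for every output sparsity $k$. First, we prove matching upper and lower perturbation bounds for stable $k$-sparse estimators on the class described in the abstract. At $k=s$, stability multiplies the angle by a factor of order $\sqrt s$. Keeping the optimal Rayleigh quotient loss requires $k$ of order $\kappa s/g$, or no sparsity constraint at all if $p$ is smaller than that. Second, for small spectral-norm perturbations, we give a penalized estimator that attains the lower bound with its exact constant. In addition, for Gaussian samples, we prove a lower bound on reproducible variable selection that does not assume continuity of the procedure. To our knowledge, none of these bounds was known, even for sparse PCA.

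Section 2 defines the model and stable procedures. Section 3 gives the perturbation bounds and compares them with earlier work. Section 4 treats the exact constant and the Gaussian model, and Section 5 concludes. The proofs are in Sections 6–9.

**Notations:** We write $\mathbf x[j]$ for an entry, $\mathbf e_j$ for a coordinate vector and $A_{\mathcal K}$ for a principal submatrix. We put $\|\mathbf x\|_M^2=\mathbf x^{\mathrm T}M\mathbf x$ and $a_+=\max\{a,0\}$. The angle between two lines is $\theta(\cdot,\cdot)$. Generalized eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. Unless stated otherwise, $\|\mathbf u\|_2=1$ and $\mathcal S=\operatorname{supp}(\mathbf u)$. The letters $c,C$ denote positive universal constants.

## 2 Preliminary

**Model and losses** Throughout, $2\le s\le k<p$, $0<g\le1/2$ and $\kappa\ge1$. Let

$$\mathcal M=\{(A,B):\ I\preceq B\preceq\kappa I,\ \ 0\preceq A\preceq B,\ \ \lambda_1-\lambda_2\ge g,\ \ \|\mathbf u\|_0\le s\}.$$

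The case $\kappa=1$ is sparse PCA. Symmetric perturbations are measured by

$$\|(E,F)\|_{(l)}=\max_{|\mathcal K|\le l}\big(\|E_{\mathcal K}\|_2+\|F_{\mathcal K}\|_2\big),\qquad 2s\le l\le\infty .$$

Up to a constant factor, $l=s+k$ gives the perturbation set of [4], and $l=\infty$ gives the full spectral norm. An input $D=(\widetilde A,\widetilde B)$ is *admissible* for $(A,B)\in\mathcal M$ if $\|D-(A,B)\|_{(l)}\le\epsilon$. We write $\eta=\epsilon/g$.

We use the angle loss, the prediction loss and the Rayleigh quotient loss:

$$L_1(\mathbf x)=\sin^2\theta(\mathbf x,\mathbf u),\qquad L_2(\mathbf x)=1-\frac{(\mathbf x^{\mathrm T}B\mathbf u)^2}{\|\mathbf x\|_B^2\|\mathbf u\|_B^2},\qquad L_3(\mathbf x)=\min\Big\{1,\ \frac1g\Big(\lambda_1-\frac{\mathbf x^{\mathrm T}A\mathbf x}{\mathbf x^{\mathrm T}B\mathbf x}\Big)\Big\}.$$

The last one measures the shortfall in the population objective of (1). In PCA this is the lost explained variance. Put

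$$\chi_1=1,\qquad\chi_2=\kappa,\qquad\chi_3=\kappa/g,\qquad \Gamma_i=1+\frac{\chi_i(s-1)}{k-s+1}.\tag{2}$$

**Stable procedures** A *$k$-sparse procedure* assigns to each admissible input a nonempty set of $k$-sparse unit vectors, identified up to sign. It may depend on all the parameters above. Its *risk* is the supremum of the loss over models, admissible inputs and outputs.

**Definition 1** *A procedure on a set $\mathcal D$ of inputs is* stable *if it has the following form. There are a nonempty compact convex set $Z\subset\mathbb R^N$ and a map $\Psi$, with closed graph, from $\mathcal D\times Z$ to the nonempty convex subsets of $Z$. The outputs at $D$ are the vectors $\pm\mathbf x(D,z)$ for all $z$ with $z\in\Psi(D,z)$, where $\pm\mathbf x$ is continuous on the set of such pairs $(D,z)$.*

The dimension $N$ is unrestricted. Each of the following is a stable $k$-sparse procedure whenever its outputs are $k$-sparse.

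**Example 1** [***Continuous estimators***] Take $Z$ to be a point. This covers every estimator whose output line is continuous in $D$, with any modulus of continuity.

**Example 2** [***Convex programs***] Let $f(D,z)$ be jointly continuous and convex in $z$. Let $Z(D)\subset Z$ be nonempty, compact, convex and Hausdorff-continuous in $D$. By the maximum theorem, $\Psi(D,z)=\arg\min_{Z(D)}f(D,\cdot)$ has closed graph. The output may be any continuous function of $D$ and the minimizer, such as the leading eigenvector of a semidefinite solution when its top eigenvalue is simple.

**Example 3** [***Non-convex penalties***] The penalties of [4], which include SCAD and MCP, are the sum of $\lambda\|\mathbf x\|_1$ and a continuously differentiable function. Take $Z(D)$ as in Example 2, not containing $\mathbf 0$. The stationary points of $-\mathbf x^{\mathrm T}\widetilde A\mathbf x+p_\lambda(\mathbf x)$ over $Z(D)$ are the fixed points of the proximal gradient map, which is continuous. Definition 1 therefore covers guarantees that hold for all stationary points, as in [14].

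We write $\mathcal R_i$ for the infimum of the $L_i$-risk over stable $k$-sparse procedures.

## 3 Understanding of the Stable Perturbation Bound

### 3.1 On the Unrestricted Setting

We first record the benchmark. It follows from standard curvature and two-point arguments (compare [20]), and we do not claim it as new.

**Proposition 1** *Let $\eta\le1/8$ and $i\in\{1,2,3\}$. Every procedure, sparse or not, has $L_i$-risk at least $\eta^2$. If $l\ge s+k$, every solution of (1) satisfies $L_i(\mathbf x_*)\le9\eta^2$. For $i=2,3$, this upper bound only requires*

$$\|B_{\mathcal K}^{-1/2}E_{\mathcal K}B_{\mathcal K}^{-1/2}\|_2+\|B_{\mathcal K}^{-1/2}F_{\mathcal K}B_{\mathcal K}^{-1/2}\|_2\le\epsilon\quad\text{for }|\mathcal K|\le s+k.\tag{3}$$

Thus $s$ nonzero entries suffice for the rate $\eta^2$ in all three losses, whatever the value of $\kappa$.

### 3.2 On the Stable Setting

**Upper bound of $\mathcal R_i$**

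**Theorem 1** *For every $\epsilon>0$, $l\ge 2s$ and $i\in\{1,2,3\}$, there is a continuous $k$-sparse estimator with $L_i$-risk at most $C\min\{1,\Gamma_i\eta^2\}$.*

The estimator averages the eigenvectors of models close to the data and then applies soft thresholding. It is not computationally efficient.

**Lower bound of $\mathcal R_i$** The next theorem is our main result.

**Theorem 2** *Let $\epsilon>0$, $l\ge2s$, $i\in\{1,2,3\}$ and $t=\min\{\Gamma_i\eta^2,1/2\}$. Every stable $k$-sparse procedure has $L_i$-risk at least*

$$\frac t{1+t}\ \ge\ \frac13\min\{1,\Gamma_i\eta^2\}.$$

*This remains true if we allow only models with $\mathbf u[1]^2\ge1/2$ and perturbations with $F=0$, $\operatorname{rank}E\le2$ and $\|E\|_2\le\epsilon$, and require stability only on the resulting inputs.*

**Remark**: In the restricted class, $\mathbf e_1$ is a free warm start. The bound therefore does not come from initialization or from the sign ambiguity of eigenvectors. It already holds for $p=k+1$, where the procedure must produce just one zero. Table 1 lists some values of $\Gamma_i$.

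Table 1: The price of stability.

| Loss | $\Gamma_i$ at $k=s$ | $\Gamma_i$ at $k=2s-2$ | Condition for $\Gamma_i\le2$ |
|---|---|---|---|
| Angle | $s$ | $2$ | $k\ge2(s-1)$ |
| Prediction | $1+\kappa(s-1)$ | $1+\kappa$ | $k\ge(1+\kappa)(s-1)$ |
| Rayleigh quotient | $1+\kappa(s-1)/g$ | $1+\kappa/g$ | $k\ge(1+\kappa/g)(s-1)$ |

The proof indexes the inputs by a probability vector $\mathbf w$ on $k$ coordinates. The coordinates in $\operatorname{supp}(\mathbf w)$ act as substitutes for one another: $s-1$ of them suffice for a good fit, but omitting all of them is costly. A fixed-point theorem yields a $\mathbf w$ at which the procedure omits all of them.

**Connection to the literature** The lower bound in [4, Theorem 2] concerns the particular estimator $\mathbf x_*$. By Proposition 1, neither it nor an unrestricted minimax bound can exhibit the factor $\Gamma_i$ on $\mathcal M$.

The closest result on continuity that we know is due to Liu and Barber [13]. They show that iterative thresholding with a continuous $k$-sparse thresholding map cannot guarantee restricted optimality. Their result concerns one step of one algorithmic scheme, while Theorem 2 concerns the whole map from data to output. In [21], sparsity is shown to conflict with uniform leave-one-out stability. In [23], coordinate-separable penalties are shown to have bad local optima in regression. Topological obstructions to continuous near-best approximation are classical [1, 6, 11], and the case $\chi_i=1$ is close in spirit to that work. The factors $\kappa$ and $1/g$ arise here because the geometry of the loss varies with the input.

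A sparsity overhead of order $\kappa$ is familiar from sparse convex optimization [2]. Lin, Mirrokni and Woodruff [12] show that polynomial-time algorithms for sparse least squares cannot reduce it to $\kappa^{1-\gamma}$ for any fixed $\gamma>0$, assuming a form of the Small-Set Expansion Hypothesis. Theorem 2 gives an unconditional, exactly linear barrier for a different class of procedures in the SGEP. Neither result implies the other.

## 4 Understanding of Estimation and Selection Quality

### 4.1 Penalization and the Exact Constant

Let $I\preceq M\preceq\chi I$, $\mathbf y\in\mathbb R^p$ and $\delta>0$. Take weights $\omega_j\in[0,1]$, at most $s$ of which differ from $1$. Put

$$b=\frac{\chi}{k-s+1},\qquad\sigma=s-\sum_j(1-\omega_j^2),$$

and define

$$\hat{\mathbf x}=\arg\min_{\mathbf x}\ \sqrt{\delta^2+\|\mathbf y-\mathbf x\|_{M+b\sigma I}^2}+\sqrt b\sum_j\omega_j|\mathbf x[j]|.\tag{4}$$

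This combines the square-root Lasso [3], a ridge term [24] and one-step reweighting [25]. The tuning is chosen so that the following holds.

**Proposition 2** *The minimizer in (4) is unique and $k$-sparse. Suppose $|\mathcal S|\le s$ and $\omega_j=1$ for $j\notin\mathcal S$. Then every $\mathbf a$ supported in $\mathcal S$ satisfies*

$$\|\hat{\mathbf x}-\mathbf a\|_M^2\le(1+b\sigma)\|\mathbf y-\mathbf a\|_M^2+\delta^2.$$

Applying (4) to the leading eigenvector of $(\widetilde A,\widetilde B)$ shows that the constant in Theorem 2 is sharp.

**Theorem 3** *Let $l=\infty$ and fix $p,s,k,g,\kappa$. For $i\in\{1,2,3\}$,*

$$\lim_{\epsilon\to0}\frac{\mathcal R_i}{\eta^2}=1+\frac{\chi_i(s-1)}{k-s+1},$$

*and continuous estimators of the form (4) attain this limit. For unrestricted procedures the corresponding limit is $1$.*

### 4.2 Reproducible Support Selection

Hard truncation is not covered by Theorem 2, since it is discontinuous. With random data, however, the selection probabilities of any procedure are continuous in the model. This observation underlies the topological lower bounds for replicable learning in [5, 7], and it lets us treat arbitrary procedures.

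As in the experiments of [4], we observe two independent samples of size $n$, one from $N(0,A)$ and one from $N(0,B)$. A *selector* is any measurable, possibly randomized, rule that returns a set $\widehat{\mathcal S}\subset\{1,\dots,p\}$. Its *reproducible set* is

$$\mathcal T(A,B)=\{j:\ \mathbb P_{A,B}(j\in\widehat{\mathcal S})\ge1/2\}.$$

This is a population version of the set reported by stability selection [15].

**Theorem 4** *Let $p\ge33k$ and $ng^2\ge s$. Suppose a selector has $\mathbb E|\widehat{\mathcal S}|\le k$ under every model in $\mathcal M$. Then there is $(A,B)\in\mathcal M$ such that every nonzero $\mathbf x$ supported in $\mathcal T(A,B)$ satisfies*

$$L_i(\mathbf x)\ \ge\ c\min\Big\{1,\ \frac{\chi_i\,s}{k\log(ek/s)}\cdot\frac{s}{ng^2}\Big\},\qquad i=1,2,3.$$

The coefficients of $\mathbf x$ may be chosen with full knowledge of $(A,B)$.

For comparison, solve (1) at sparsity $s$ with the two sample covariance matrices, and assume $ng^2\ge Cs\log(ep/s)$. Gaussian covariance concentration [19, Theorem 4.6.1] and a union bound give (3) with $\epsilon=C\sqrt{s\log(ep/s)/n}$, with high probability. Hence $L_2$ and $L_3$ are at most $Cs\log(ep/s)/(ng^2)$. For $p=33k$ and large $n$, Theorem 4 shows that reproducibly selected variables can support this rate only if $k\log^2(ek/s)\ge c\chi_is$.

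Correlated variables are known to split the votes of the Lasso in stability selection [8]. Testing-based limits on reproducibility, under error and power requirements, are given in [17]. Theorem 4 places no such requirement on the selector and allows arbitrary tie-breaking.

### 4.3 Remarks

Our results do not contradict [4, Theorems 3–5], because a signal condition removes the obstruction. Suppose $\eta\le1/8$ and consider only models whose nonzero entries satisfy $|\mathbf u[j]|\ge5\eta$. By Lemma 1 below, two such models with a common admissible input have $\sin\theta(\mathbf u,\mathbf u')\le4\eta$, so their supports agree. The support is then a locally constant function of the data.

Without a signal condition, any $k$-sparse estimator whose risk is below the bound of Theorem 2 must be discontinuous. This applies in particular to the estimator of [4], with $k$ equal to its restricted dimension, for every choice of penalty and tuning.

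## 5 Conclusion

On the class $\mathcal M$, requiring stability and $k$-sparsity multiplies the optimal perturbation risk by $1+\chi_i(s-1)/(k-s+1)$, until the risk reaches a constant. This holds up to universal constants at every noise level, and exactly in the small-noise limit for spectral-norm perturbations. For Gaussian samples we have proved only a lower bound, and we do not know whether Theorem 4 is sharp for all $k$.

---

**Outline of Supplementary Material.** Section 6 proves Proposition 1 and Theorem 1. Section 7 proves Theorem 2 and can be read independently. Section 8 proves Proposition 2 and Theorem 3, and Section 9 proves Theorem 4.

## 6 Proofs of Upper Perturbation Bounds

For a model in $\mathcal M$, put $H=\lambda_1B-A$ and

$$M_1=G_1=I,\qquad M_2=G_2=G_3=B,\qquad M_3=\frac Hg+\frac{B\mathbf u\mathbf u^{\mathrm T}B}{\|\mathbf u\|_B^2}.\tag{5}$$

We have $H\mathbf u=\mathbf 0$. If $\mathbf v^{\mathrm T}B\mathbf u=0$, then $g\|\mathbf v\|_B^2\le\mathbf v^{\mathrm T}H\mathbf v=g\|\mathbf v\|_{M_3}^2\le\|\mathbf v\|_B^2$. Hence $B\preceq M_3\preceq B/g$. It follows that

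$$I\preceq G_i\preceq M_i\preceq M_3,\qquad M_i\preceq\chi_iI,\qquad\|\mathbf u\|_{M_i}=\|\mathbf u\|_{G_i}.$$

The definitions of the losses give

$$L_i(\mathbf x)\le\|\mathbf x-\alpha\mathbf u\|_{M_i}^2\,/\,\|\mathbf x\|_{G_i}^2\qquad\text{for every }\alpha\in\mathbb R.\tag{6}$$

**Proof of Proposition 1** For the lower bound, let $\mathbf u_\pm=\sqrt{1-\eta^2}\,\mathbf e_1\pm\eta\mathbf e_2$. The input $((1-g)I+g\mathbf e_1\mathbf e_1^{\mathrm T},I)$ is admissible for both models $((1-g)I+g\mathbf u_\pm\mathbf u_\pm^{\mathrm T},I)$. In these models the three losses coincide. Every line makes an angle of at least $\arcsin\eta$ with one of $\mathbf u_\pm$.

For the upper bound, let $\mathcal K=\mathcal S\cup\operatorname{supp}(\mathbf x_*)$ and $\epsilon'=\epsilon/(1-\epsilon)$. Write $|\cdot|$ for $\|\cdot\|_2$, or for $\|\cdot\|_B$ if only (3) is assumed. The population Rayleigh quotient lies in $[0,1]$. So on vectors supported in $\mathcal K$, it differs from the observed quotient by at most $\epsilon'$.

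Let $\mu$ be the observed quotient at $\mathbf u$, and let $W=\mu F-E$. For $\mathbf a,\mathbf a'$ supported in $\mathcal K$,

$$|\mu-\lambda_1|\le\epsilon',\qquad|\mathbf a^{\mathrm T}W\mathbf a'|\le\epsilon'|\mathbf a||\mathbf a'|,\qquad\mu\widetilde B-\widetilde A=H+(\mu-\lambda_1)B+W.\tag{7}$$

Write $\mathbf x_*=\alpha\mathbf u+\mathbf v$ with $\mathbf v^{\mathrm T}B\mathbf u=0$. The quadratic form of $\mu\widetilde B-\widetilde A$ vanishes at $\mathbf u$ and is nonpositive at $\mathbf x_*$. Therefore

$$0\ge\mathbf v^{\mathrm T}H\mathbf v+(\mu-\lambda_1)\|\mathbf v\|_B^2+\mathbf v^{\mathrm T}W(2\mathbf x_*-\mathbf v).$$

This gives $(g-2\epsilon')\|\mathbf v\|_{M_3}\le2\epsilon'|\mathbf x_*|$. Since $\epsilon'\le16\epsilon/15\le2g/15$, we get $\|\mathbf v\|_{M_3}\le3\eta|\mathbf x_*|$. Now apply (6). ∎

**Lemma 1** *Let $(A,B)\in\mathcal M$, and let $\mathbf y$ be a leading eigenvector of $(A+E,B+F)$, where $B+F\succ0$. Suppose that $\|E_{\mathcal K}\|_2+\|F_{\mathcal K}\|_2\le\epsilon\le g/4$ for $\mathcal K=\mathcal S\cup\operatorname{supp}(\mathbf y)$. Then, with $\epsilon'=\epsilon/(1-\epsilon)$, some $\alpha\in\mathbb R$ satisfies*

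$$\|\mathbf y-\alpha\mathbf u\|_{M_3}\le\frac{\epsilon'}{g-\epsilon'}\|\mathbf y\|_2\le\frac{2\epsilon}g\|\mathbf y\|_2 .$$

**Proof** Let $\mu$ be the eigenvalue of $\mathbf y$. Both $\mu$ and $\lambda_1$ are maxima of their Rayleigh quotients over vectors supported in $\mathcal K$. So (7) holds with $|\cdot|=\|\cdot\|_2$. Write $\mathbf y=\alpha\mathbf u+\mathbf v$ with $\mathbf v^{\mathrm T}B\mathbf u=0$. Multiplying the eigenvector equation by $\mathbf v^{\mathrm T}$ gives

$$0=\mathbf v^{\mathrm T}H\mathbf v+(\mu-\lambda_1)\|\mathbf v\|_B^2+\mathbf v^{\mathrm T}W\mathbf y.$$

Hence $(g-\epsilon')\|\mathbf v\|_{M_3}\le\epsilon'\|\mathbf y\|_2$. The second inequality follows from $\epsilon'\le8\epsilon/7\le2g/7$. ∎

**Proof of Theorem 1** We take $C=12500$. If $\Gamma_i\eta^2\ge1/C$, a constant estimator suffices. So assume $\Gamma_i\eta^2<1/C$, which implies $\eta<1/100$.

*Step 1: a continuous average.* The set $\mathcal M$ is bounded, so it has a finite $\epsilon$-net $\{P_a\}\subset\mathcal M$ in the norm $\|\cdot\|_{(2s)}$. In this proof, each leading eigenvector is scaled to have unit norm with respect to the matrix $G_i$ of its own model. In particular $\|\mathbf u_a\|_2\le1$. Define weights summing to one by

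$$\phi_a(D)\propto\big(3\epsilon-\|D-P_a\|_{(2s)}\big)_+ .$$

Fix a model $P=(A,B)$. On the open ball $\|D-P\|_{(2s)}<2\epsilon$, the weights are well defined and continuous. Every $P_a$ of positive weight is within $5\epsilon$ of $P$. For such $P_a$, Lemma 1 gives

$$\|\mathbf u_a-\alpha_a\mathbf u\|_{M_3}\le10\eta\|\mathbf u_a\|_2 .$$

Choose the sign of $\mathbf u_a$ so that $\alpha_a>0$. Since $|\|\mathbf u_a\|_{G_i}^2-1|\le5\epsilon$, we have $|\alpha_a-1|\le15\eta$. Thus

$$\|\mathbf u_a-\mathbf u\|_{M_i}\le\beta:=25\eta .$$

Each of these vectors makes an acute angle of at most $\arcsin(10\eta)$ with $\mathbf u$, so their pairwise inner products are positive. This last property determines their signs up to a common flip, without reference to $P$. Hence $\mathbf y=\sum_a\phi_a(D)\mathbf u_a$ is, up to sign, a well-defined continuous function of $D$.

Put $\mathbf h=\mathbf y-\mathbf u$. Each $\mathbf u_a$ has at most $s$ nonzero entries outside $\mathcal S$. By convexity,

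$$\|\mathbf h\|_{M_i}\le\beta,\qquad\sum_{j\notin\mathcal S}|\mathbf h[j]|\le\sqrt s\,\beta .$$

*Step 2: thresholding.* Let $\tau$ be the $(k+1)$th largest of the numbers $|\mathbf y[j]|$, and set $\mathbf x[j]=\operatorname{sgn}(\mathbf y[j])(|\mathbf y[j]|-\tau)_+$. This map is odd and continuous, and $\mathbf x$ is $k$-sparse.

Put $m=k-s+1$ and $V=\sum_{j\notin\mathcal S}\min\{\mathbf h[j]^2,\tau^2\}$. At least $m$ indices outside $\mathcal S$ have $|\mathbf h[j]|\ge\tau$. Hence $m\tau^2\le V$ and $m\tau\le\sqrt s\beta$. It follows that

$$V\le\min\{\beta^2,\tau\sqrt s\beta\}\le\beta^2\min\{1,s/m\},$$

and so

$$\|\mathbf x-\mathbf y\|_2^2\le s\tau^2+V\le(1+s/m)V\le2s\beta^2/m\le4(s-1)\beta^2/m .$$

Therefore $\|\mathbf x-\mathbf u\|_{M_i}\le\beta(1+2\sqrt{\Gamma_i-1})\le\beta\sqrt{5\Gamma_i}\le1/2$. In particular $\|\mathbf x\|_{G_i}\ge1/2$, so $\mathbf x$ can be normalized continuously. By (6), $L_i(\mathbf x)\le20\Gamma_i\beta^2=C\Gamma_i\eta^2$. ∎

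## 7 Proof of the Lower Perturbation Bound

**Lemma 2** *Let $\Delta$ be the product of the probability simplices on disjoint finite sets $\mathcal J_1,\dots,\mathcal J_d$. Let $Z\subset\mathbb R^N$ be nonempty, compact and convex. Let $\Psi$ map $\Delta\times Z$ to the nonempty convex subsets of $Z$, with closed graph, and let each $f_j:\Delta\times Z\to\mathbb R$ be continuous. Then some $(\mathbf w,z)$ satisfies $z\in\Psi(\mathbf w,z)$ and*

$$f_j(\mathbf w,z)=\min_{j'\in\mathcal J_b}f_{j'}(\mathbf w,z)\qquad\text{for all }b\text{ and all }j\in\operatorname{supp}(\mathbf w_b).$$

**Proof** Let $\Phi(\mathbf w,z)$ be the set of minimizers of $\mathbf w'\mapsto\sum_j\mathbf w'[j]f_j(\mathbf w,z)$ over $\Delta$. The map $\Phi\times\Psi$ has closed graph and nonempty convex values in the compact convex set $\Delta\times Z$. By Kakutani's theorem it has a fixed point, which has the stated properties. ∎

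**Lemma 3** *Let $\mathbf u$ be an $s$-sparse unit vector, and let $0\preceq Q\preceq I$ satisfy $Q\mathbf u=\mathbf 0$. Suppose*

$$B=I+(\kappa-1)Q,\qquad A\mathbf u=\mathbf u,\qquad0\preceq A\preceq(1-g)(I-Q)+g\mathbf u\mathbf u^{\mathrm T}.$$

*Then $(A,B)\in\mathcal M$, its leading eigenvector is $\mathbf u$, and every unit vector $\mathbf x$ satisfies*

$$L_i(\mathbf x)\ge1-\frac{(\mathbf x^{\mathrm T}\mathbf u)^2}{1+(\chi_i-1)\,\mathbf x^{\mathrm T}Q\mathbf x},\qquad i=1,2,3.\tag{8}$$

**Proof** We have $A\preceq I\preceq B\preceq\kappa I$ and $B\mathbf u=\mathbf u$. On $\mathbf u^\perp$ the Rayleigh quotient is at most $1-g$. This proves the first two claims. For $i=1,2$, (8) is an equality. For $i=3$, use

$$\mathbf x^{\mathrm T}(B-A)\mathbf x\ge g\big(1-(\mathbf x^{\mathrm T}\mathbf u)^2+(\chi_3-1)\mathbf x^{\mathrm T}Q\mathbf x\big)$$

together with $\mathbf x^{\mathrm T}B\mathbf x\le1+(\chi_3-1)\mathbf x^{\mathrm T}Q\mathbf x$. ∎

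**Proof of Theorem 2** Write $\chi=\chi_i$ and $\mathcal J=\{2,\dots,k+1\}$.

*Step 1: a simplex of inputs.* For a probability vector $\mathbf w$ on $\mathcal J$, let $\mathbf a=\mathbf w/\|\mathbf w\|_2$. Let $\mathbf a'$ keep the $s-1$ largest entries of $\mathbf a$, with ties broken arbitrarily, and set the others to zero. Put

$$\nu=\frac1{\|\mathbf a'\|_2^2}-1,\qquad\zeta=\frac t{\chi+\nu}.$$

The norm $\|\mathbf a'\|_2$ is continuous in $\mathbf w$, and hence so are $\nu$ and $\zeta$. Since $\|\mathbf a'\|_2^2\ge(s-1)/k$, we have $0\le\nu\le(k-s+1)/(s-1)$. Define the orthonormal vectors

$$\mathbf y=\sqrt{1-\zeta}\,\mathbf e_1+\sqrt\zeta\,\mathbf a,\qquad\mathbf q=-\sqrt\zeta\,\mathbf e_1+\sqrt{1-\zeta}\,\mathbf a.$$

With $Q=\mathbf q\mathbf q^{\mathrm T}$, the input

$$D(\mathbf w)=\big((1-g)(I-Q)+g\mathbf y\mathbf y^{\mathrm T},\ \ I+(\kappa-1)Q\big)$$

is continuous in $\mathbf w$.

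*Step 2: each input is admissible.* The vector $\mathbf h=\mathbf a'/\|\mathbf a'\|_2^2-\mathbf a$ is orthogonal to $\mathbf a$ and $\mathbf e_1$, and $\|\mathbf h\|_2^2=\nu$. Hence

$$\mathbf u=\frac{\mathbf y+\sqrt\zeta\,\mathbf h}{\sqrt{1+\zeta\nu}}$$

is a unit vector orthogonal to $\mathbf q$. It is a combination of $\mathbf e_1$ and $\mathbf a'$, so it is $s$-sparse.

Let $A=(1-g)(I-Q)+g\mathbf u\mathbf u^{\mathrm T}$ and $B=I+(\kappa-1)Q$. By Lemma 3, $(A,B)\in\mathcal M$. The perturbation is $F=0$ and $E=g(\mathbf y\mathbf y^{\mathrm T}-\mathbf u\mathbf u^{\mathrm T})$. It satisfies

$$\|E\|_2^2=g^2\sin^2\theta(\mathbf y,\mathbf u)\le g^2\zeta\nu=g^2t\,\frac\nu{\chi+\nu}\le\frac{g^2t}{\Gamma_i}\le\epsilon^2 .$$

Also $1-\mathbf u[1]^2=\zeta(1+\nu)/(1+\zeta\nu)\le t\le1/2$. So the model and the perturbation belong to the restricted class in the theorem.

*Step 3: the fixed point.* Consider a stable $k$-sparse procedure. On the closed set $\{(\mathbf w,z):z\in\Psi(D(\mathbf w),z)\}$, the functions $f_j(\mathbf w,z)=|\mathbf x(D(\mathbf w),z)[j]|$ are continuous. Extend them to $\Delta\times Z$ by Tietze's theorem. Lemma 2 gives a $\mathbf w$ and an output $\mathbf x$ at $D(\mathbf w)$ such that

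$$|\mathbf x[j]|=\min_{j'\in\mathcal J}|\mathbf x[j']|\qquad\text{for all }j\in\operatorname{supp}(\mathbf w).$$

If $\mathbf x[1]=0$, then $(\mathbf x^{\mathrm T}\mathbf u)^2\le1/2$, and (8) gives $L_i(\mathbf x)\ge1/2\ge t/(1+t)$.

Otherwise $\mathbf x$ has at most $k-1$ nonzero entries in $\mathcal J$, so the minimum above is zero. Then $\mathbf x$ vanishes on $\operatorname{supp}(\mathbf w)$ and is orthogonal to both $\mathbf a$ and $\mathbf h$. With $r=\mathbf x[1]^2\le1$, (8) gives

$$1-L_i(\mathbf x)\le\frac{r(1-\zeta)}{(1+\zeta\nu)(1+(\chi-1)\zeta r)}\le\frac1{(1+\zeta)(1+\zeta\nu)(1+(\chi-1)\zeta)}\le\frac1{1+t}.$$

The second inequality uses monotonicity in $r$ and $1-\zeta\le1/(1+\zeta)$. The third uses $\zeta(\chi+\nu)=t$. ∎

## 8 Proofs for the Exact Constant

**Proof of Proposition 2** Since $\sigma\ge0$, the matrix $N=M+b\sigma I$ is positive definite. The objective is then strictly convex and coercive, so it has a unique minimizer. Put $\mathbf r=\mathbf y-\hat{\mathbf x}$ and $\ell=(\delta^2+\|\mathbf r\|_N^2)^{1/2}$. The optimality conditions are

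$$N\mathbf r=\ell\sqrt b\,\mathbf z,\qquad|\mathbf z[j]|\le\omega_j,\qquad\mathbf z[j]\hat{\mathbf x}[j]=\omega_j|\hat{\mathbf x}[j]|.$$

Since $\|\mathbf r\|_N<\ell$,

$$\|\hat{\mathbf x}\|_0-(s-\sigma)\le\sum_{j\in\operatorname{supp}(\hat{\mathbf x})}\omega_j^2\le\|\mathbf z\|_2^2<\frac{\|N\|_2}b\le k-s+1+\sigma .$$

Thus $\|\hat{\mathbf x}\|_0<k+1$.

Let $\mathbf v=\hat{\mathbf x}-\mathbf a$. Outside $\mathcal S$ we have $\mathbf z[j]\mathbf v[j]\ge0$, and $\sum_{j\in\mathcal S}\omega_j^2\le\sigma$. Hence $\mathbf z^{\mathrm T}\mathbf v\ge-\sqrt\sigma\|\mathbf v\|_2$, and

$$\|\mathbf y-\mathbf a\|_N^2=\|\mathbf v\|_N^2+2\ell\sqrt b\,\mathbf z^{\mathrm T}\mathbf v+\ell^2-\delta^2\ge\|\mathbf v\|_M^2+\big(\sqrt{b\sigma}\|\mathbf v\|_2-\ell\big)^2-\delta^2 .$$

The claim follows from $N\preceq(1+b\sigma)M$. ∎

**Proof of Theorem 3** Theorem 2 gives $\liminf\mathcal R_i/\eta^2\ge\Gamma_i$. For the upper bound, note that $\mathcal M$ is compact and its leading eigenvalues are simple. All $o(1)$ terms below are therefore uniform over models and admissible inputs.

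For small $\epsilon$, the unit leading eigenvector $\mathbf y$ of $(\widetilde A,\widetilde B)$ is unique and continuous up to sign. By Lemma 1,

$$\|\mathbf y-\alpha\mathbf u\|_{M_i}\le(1+o(1))\eta\qquad\text{for some }\alpha\text{ with }|\alpha|=1+o(1).$$

Together with (6) and Proposition 1, this proves the statement about unrestricted procedures.

Evaluate the formula for $M_i$ in (5) at $(\widetilde A,\widetilde B)$, clip the eigenvalues of the result to $[1,\chi_i]$, and call this matrix $M$. It is continuous in the data, and $\|M-M_i\|_2=o(1)$. In (4), take $\chi=\chi_i$, $\delta=\epsilon^2$ and

$$\omega_j=\min\{1,\ (2-4\sqrt s\,|\mathbf y[j]|)_+\}.$$

For small $\epsilon$, $\omega_j=1$ outside $\mathcal S$. Since $\max_j|\mathbf u[j]|\ge1/\sqrt s$, at least one weight is zero. Hence $0\le\sigma\le s-1$ and $1+b\sigma\le\Gamma_i$.

The objective in (4) is jointly continuous and locally uniformly coercive. Its unique minimizer is thus continuous in $(\mathbf y,M,\omega)$, and it is odd in $\mathbf y$. By Proposition 2 with $\mathbf a=\alpha\mathbf u$, it is $k$-sparse and

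$$\|\hat{\mathbf x}-\alpha\mathbf u\|_{M_i}^2\le(1+o(1))\Gamma_i\eta^2 .$$

Finally, $\|\hat{\mathbf x}\|_{G_i}\ge\|\hat{\mathbf x}\|_2=1+o(1)$, and (6) completes the proof. ∎

## 9 Proof for Reproducible Support Selection

We use the following result of Ordentlich and Polyanskiy [16, Eq. (2)]. Suppose a channel $K$ has a finite input set, and any two of its conditional laws $P,P'$ satisfy $2-2\int\sqrt{dP\,dP'}\le\gamma$. Then

$$\mathrm{KL}(\mu'K\|\mu K)\le\gamma\,\mathrm{KL}(\mu'\|\mu)\qquad\text{for all input laws }\mu,\mu'.\tag{9}$$

It is standard that (9) extends to a product of such channels when $\mu=\bigotimes_b\mu_b$ and $\mu'$ is arbitrary. Indeed, let $j_b$ and $U_b$ be the inputs and outputs under $\mu'$. The chain rule, (9) and convexity give

$$\mathrm{KL}(\mu'K\|\mu K)\le\gamma\sum_b\mathbb E\,\mathrm{KL}(P_{j_b|U_{<b}}\|\mu_b)\le\gamma\sum_b\mathbb E\,\mathrm{KL}(P_{j_b|j_{<b}}\|\mu_b)=\gamma\,\mathrm{KL}(\mu'\|\mu).\tag{10}$$

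**Proof of Theorem 4** Put

$$d=s-1,\qquad m=\lceil32k/d\rceil,\qquad\gamma=\frac1{4\log(4m)},\qquad\tau^2=\frac\gamma{ng^2}.$$

Then $32\le m\le65k/s$, $1+dm\le p$ and $d\tau^2\le\gamma\le1/16$. Choose disjoint blocks $\mathcal J_1,\dots,\mathcal J_d\subset\{2,\dots,p\}$ of size $m$, and let $\Delta$ be the product of their simplices.

*Step 1: the models.* For $\mathbf w\in\Delta$, define a vector $\mathbf a_b$ and a probability law $\mu_b$, both supported in $\mathcal J_b$, by

$$\mathbf a_b[j]=\min\{1,2m\mathbf w_b[j]\},\qquad\mu_b(j)\propto(2m\mathbf w_b[j]-1)_+ .$$

The normalizing sum is at least $m$, so both are continuous in $\mathbf w$. On the support of $\mu_b$ we have $\mathbf a_b[j]=1$. Set $\mu=\bigotimes_b\mu_b$ and

$$\bar{\mathbf y}=\mathbf e_1+\tau\sum_b\frac{\mathbf a_b}{\|\mathbf a_b\|_2^2},\qquad\mathbf y=\frac{\bar{\mathbf y}}{\|\bar{\mathbf y}\|_2},\qquad Q=\frac1{2m}\sum_b(\mathbf a_b-\tau\mathbf e_1)(\mathbf a_b-\tau\mathbf e_1)^{\mathrm T}.$$

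The Gram matrix of the vectors $\mathbf a_b-\tau\mathbf e_1$ has norm at most $m+d\tau^2<2m$. So $0\preceq Q\prec I$. Also $Q\mathbf y=\mathbf 0$.

Let $V_b$ be the space of vectors supported in $\mathcal J_b$ and orthogonal to $\mathbf a_b$. These spaces are orthogonal to each other and to $\mathbf y$, and $Q$ annihilates them. For $\iota=(j_1,\dots,j_d)$ in the support of $\mu$, let

$$\mathbf v=\frac\tau{\|\bar{\mathbf y}\|_2}\sum_b\Big(\mathbf e_{j_b}-\frac{\mathbf a_b}{\|\mathbf a_b\|_2^2}\Big).$$

The $b$th bracket lies in $V_b$ and has squared norm $1-\|\mathbf a_b\|_2^{-2}$. So $\|\mathbf v\|_2$ does not depend on $\iota$. The unit vector $\mathbf u$ along $\mathbf y+\mathbf v$ is proportional to $\mathbf e_1+\tau\sum_b\mathbf e_{j_b}$. It is $s$-sparse and satisfies $Q\mathbf u=\mathbf 0$. Define

$$A_\iota=\frac{(\mathbf y+g\mathbf v)(\mathbf y+g\mathbf v)^{\mathrm T}}{1+g\|\mathbf v\|_2^2}+(1-g)(I-\mathbf y\mathbf y^{\mathrm T}-Q),\qquad B=I+(\kappa-1)Q .$$

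The second term of $A_\iota$ is positive semidefinite with kernel spanned by $\mathbf y$, and the first is positive on $\mathbf y$. So $A_\iota\succ0$. Direct multiplication gives $A_\iota(\mathbf y+\mathbf v)=\mathbf y+\mathbf v$.

The matrix $A_\iota+(1-g)Q$ is a rank-one update of $(1-g)(I-\mathbf y\mathbf y^{\mathrm T})$, so its second eigenvalue is at most $1-g$. Since it fixes $\mathbf u$, it is at most $(1-g)I+g\mathbf u\mathbf u^{\mathrm T}$. Thus Lemma 3 applies to $(A_\iota,B)$.

*Step 2: the samples reveal little about $\iota$.* The $r$th observation from $N(0,A_\iota)$ can be written as

$$\xi_r\,\frac{\mathbf y+g\mathbf v}{\sqrt{1+g\|\mathbf v\|_2^2}}+\mathbf z_r,\qquad\xi_r\sim N(0,1),\quad\mathbf z_r\sim N\big(0,(1-g)(I-\mathbf y\mathbf y^{\mathrm T}-Q)\big),$$

with all $\xi_r$ and $\mathbf z_r$ independent. Condition on $\xi=(\xi_1,\dots,\xi_n)$. The projections of the first sample onto $V_1,\dots,V_d$ then form a product channel with inputs $j_1,\dots,j_d$. The remaining data, including the second sample, are independent of these projections and have a law free of $\iota$.

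Each projection has noise covariance $(1-g)I$. After whitening, changing $j_b$ moves the mean of the $b$th output by a squared distance of at most

$$\frac{2g^2\tau^2\|\xi\|_2^2}{1-g}\le4g^2\tau^2\|\xi\|_2^2 .$$

Two identity-covariance Gaussians whose means are at distance $\rho$ have squared Hellinger distance $2-2e^{-\rho^2/8}\le\rho^2/4$. So (10) holds conditionally on $\xi$, with constant $g^2\tau^2\|\xi\|_2^2$. This constant has mean $\gamma$. Averaging over $\xi$ and then discarding it gives

$$\mathrm{KL}(\mathbb P_{\mu'}\|\mathbb P_\mu)\le\gamma\,\mathrm{KL}(\mu'\|\mu),\tag{11}$$

where $\mu'$ is any law on the support of $\mu$, and $\mathbb P_{\mu'}$ is the law of the data when $\iota\sim\mu'$.

*Step 3: choice of $\mathbf w$.* Let $\pi_j(\mathbf w,\iota)=\mathbb P_{A_\iota,B}(j\in\widehat{\mathcal S})$ and $f_j(\mathbf w)=\sum_\iota\mu(\iota)\pi_j(\mathbf w,\iota)$. Nondegenerate Gaussian laws are continuous in total variation. So $\pi_j(\cdot,\iota)$ is continuous wherever $\mu(\iota)>0$. Since it is also bounded, $f_j$ is continuous on $\Delta$.

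Fix the $\mathbf w$ given by Lemma 2, with $Z$ a point. We have $\sum_jf_j(\mathbf w)\le k\le dm/32$. So in at least $3d/4$ blocks, the average of $f_j(\mathbf w)$ is at most $1/8$. Let $\mathcal J$ be the union of the sets $\operatorname{supp}(\mathbf w_b)$ over these blocks. By Lemma 2, $f_j(\mathbf w)\le1/8$ for every $j\in\mathcal J$.

*Step 4: choice of $\iota$.* For $j\in\mathcal J$, let $\mathcal E_j=\{\iota:\pi_j(\mathbf w,\iota)\ge1/2\}$. If $\mu(\mathcal E_j)>0$, let $\mu'$ be $\mu$ conditioned on $\mathcal E_j$. The event $j\in\widehat{\mathcal S}$ has probability at least $1/2$ under $\mathbb P_{\mu'}$ and at most $1/8$ under $\mathbb P_\mu$. Pinsker's inequality and (11) give

$$\frac14<2\Big(\frac38\Big)^2\le\gamma\log\frac1{\mu(\mathcal E_j)}.$$

Hence $\mu(\mathcal E_j)\le1/(4m)$. Since $|\mathcal J|\le dm$, some $\iota$ in the support of $\mu$ belongs to at most $d/4$ of the sets $\mathcal E_j$. For this $\iota$, the set $\mathcal T(A_\iota,B)$ is disjoint from $\operatorname{supp}(\mathbf a_b)=\operatorname{supp}(\mathbf w_b)$ for at least $d/2$ blocks.

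*Step 5: the loss.* Let $\mathbf x$ be a unit vector supported in $\mathcal T(A_\iota,B)$. If $|\mathbf x[1]|<1/2$, then $|\mathbf x^{\mathrm T}\mathbf u|\le1/2+\sqrt d\,\tau\le3/4$, and (8) gives $L_i(\mathbf x)\ge7/16$.

Otherwise, the blocks found in Step 4 give

$$q:=\mathbf x^{\mathrm T}Q\mathbf x\ge\frac1{2m}\cdot\frac d2\cdot\frac{\tau^2}4=\frac{d}{64\,m\log(4m)\,ng^2}\ge\frac{c\,s^2}{k\log(ek/s)\,ng^2}.$$

Since $Q\preceq I-\mathbf u\mathbf u^{\mathrm T}$, we have $(\mathbf x^{\mathrm T}\mathbf u)^2\le1-q$. So (8) yields

$$L_i(\mathbf x)\ge\frac{\chi_iq}{1+(\chi_i-1)q}\ge\frac12\min\{1,\chi_iq\},$$

which is the claimed bound. ∎
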